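# Optimal rates for initial populations of branching processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error made when the initial population $x$ of a Galton-Watson process, with a known and nondegenerate offspring distribution, is estimated from the sizes of all the later generations. Let $\alpha$ denote the moment index of the offspring distribution. The optimal exponent of $x$ in this error is $1/2$ if $\alpha\ge2$ and $1/\alpha$ if $1\le\alpha\le2$. If $\alpha<1$, its possible values fill the interval $[1/(2-\alpha),1]$. The order $\sqrt x$, known for binary processes, can never be improved, and it is reached if and only if the variance is finite. Yet some processes with infinite mean miss it only by an arbitrarily slowly growing factor.

## 1. Introduction

The subject of this paper is the accuracy with which the number of ancestors of a branching process can be recovered. Let $(X_n)_{n\ge0}$ be a Galton-Watson process whose offspring distribution $p=(p_j)_{j\ge0}$ is not a Dirac mass. One observes the infinite path $X_{1:\infty}=(X_n)_{n\ge1}$ and one looks for $X_0$.

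Piau (2008) treats the binary case $p=(1-u)\delta_1+u\delta_2$, with $0<u<1$. He shows that the path determines $u$. He also shows that, for large $X_1$, the limit posterior distribution of $X_0$ under Jeffreys' prior is approximately Gaussian, with mean $X_1/(1+u)$ and variance $\sigma_u^2X_1$, where
$$\sigma_u^2=u(1-u)/(1+u)^3.$$
A second procedure, built on hitting times, has the same asymptotics. We ask whether another procedure, or another offspring distribution, can do better, and how much of this accuracy survives when the offspring distribution has a heavy tail.

The estimation of $X_0$ is the basic problem of quantitative polymerase chain reactions. See Peccoud and Jacob (1996) for the intrinsic uncertainty of such measurements, Lalam and Jacob (2007) for a Bayesian treatment, and Hanlon and Vidyashankar (2011) for a model with random effects. Chigansky, Jagers and Klebaner (2018) describe what remains of $X_0$ in late observations of a saturating reaction. All these works concern binary reproduction. We know of no earlier study of optimal rates when the offspring variance is infinite.

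Since $X_1$ is a sufficient statistic, our problem is to guess the number of terms of an i.i.d. sum from its value. Stable limit theorems suggest that the error is of order $X_0^{1/\alpha}$ for a tail of index $\alpha$ in $]1,2[$, and that no consistent estimator exists for $\alpha<1$. This is correct for regularly varying tails. However, $X_1$ is an integer, and its residues may be informative even when its order of magnitude is not. The role of arithmetic in sums with few possible values was brought out, for the different problem of learning their distribution, by De, Long and Servedio (2020).

We find exactly what arithmetic can gain on the scale of exponents. It gains nothing when $\alpha\ge1$. When $\alpha<1$, it can lower the exponent to $1/(2-\alpha)$ and no further. Our lower bounds hold for every estimator and assume no regularity of $p$. The matching examples are small perturbations of the binary model.

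## 2. Results

Throughout, $\xi,\xi_1,\xi_2,\ldots$ are independent with distribution $p$, which is not a Dirac mass, and
$$G(t)=\mathbb P(\xi>t),\qquad W_x=\xi_1+\cdots+\xi_x.$$
Under $\mathbb P_x$, the process starts from $X_0=x$, hence $X_1$ is distributed as $W_x$.

**Definition 1 (Rates).** An *estimator* is a real valued, possibly randomized, function $T$ of $X_{1:\infty}$, which may depend on $p$. It *achieves the rate* $r(x)>0$ if
$$\lim_{a\to\infty}\limsup_{x\to\infty}\mathbb P_x(|T-x|>a\,r(x))=0.$$
The distribution $p$ *admits* this rate if some estimator achieves it.

**Definition 2 (Indexes).** The *moment index* and the *error exponent* of $p$ are
$$\alpha(p)=\sup\{s\ge0\,;\,\mathbb E(\xi^s)<\infty\},\qquad \gamma(p)=\inf\{g\ge0\,;\,p\text{ admits the rate }x^g\}.$$

Our main theorem lists all the possible pairs of indexes.

**Theorem 1 (Optimal exponents).**

*(1) If $\alpha(p)\ge2$, then $\gamma(p)=1/2$. If $1\le\alpha(p)\le2$, then $\gamma(p)=1/\alpha(p)$.*

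*(2) Let $0\le\alpha<1$. The values of $\gamma(p)$ over the distributions $p$ such that $\alpha(p)=\alpha$ form exactly the interval $[1/(2-\alpha),1]$.*

Thus the best exponent compatible with a moment index $\alpha$ in $[0,2]$ is
$$\frac1{1+|1-\alpha|}.$$
It is invariant under $\alpha\mapsto2-\alpha$, and the worst index is $\alpha=1$.

Theorem 1 rests on three more precise statements. The first one concerns the order $\sqrt x$. We write $\mathcal N$ for a standard Gaussian random variable.

**Theorem 2 (The square root scale).** *Let $T$ be an estimator and $a>0$. If $\xi$ has a finite variance and $\kappa^2=\operatorname{Var}(\xi)/\mathbb E(\xi)^2$, then*
$$\liminf_{x\to\infty}\mathbb P_x(|T-x|\le a\sqrt x)\le\mathbb P(\kappa|\mathcal N|\le a),$$
*with equality for $T=X_1/\mathbb E(\xi)$. If $\mathbb E(\xi^2)$ is infinite, this lower limit is $0$.*

The finite variance part is a routine instance of the local asymptotic minimax method, see Hájek (1972). In the binary case, $\kappa^2=(1+u)\sigma_u^2$, hence $\kappa^2x$ is equivalent to $\sigma_u^2X_1$ in $\mathbb P_x$ probability. The variance found by Piau is therefore optimal.

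The next theorem is the core of the paper.

**Theorem 3 (Lower bounds for heavy tails).** *Let $1<\beta<2$ and assume that $G(t)=O(t^{-(2-\beta)})$. Then $p$ admits the rate $x^{1/\beta}$ if and only if $G(t)=O(t^{-\beta})$.*

In other words, the rate $x^{1/\beta}$ requires a tail which is either light enough or, along some sequence, heavy enough. The following distributions realize the second alternative.

**Definition 3 (Lacunary families).** Fix $0<\varepsilon<1$. Consider integers $L_k\ge2$ and real numbers $q_k$, for $k\ge1$. Set $M_0=2$ and $M_k=L_kM_{k-1}$, and assume that
$$1/L_k\le q_k\le\varepsilon\,2^{-k}M_{k-1}^{-4}.\tag{1}$$
With $q=\sum_kq_k$, the associated *lacunary family* is
$$p^u=(1-q)\big((1-u)\delta_1+u\delta_2\big)+\sum_{k\ge1}q_k\delta_{M_k},\qquad0<u<1.$$

Each $p^u$ is within $\varepsilon$ of a binary distribution in total variation. Its mean is infinite, since $q_kM_k\ge1$.

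**Theorem 4 (Examples with infinite mean).** *Fix $\varepsilon$ in $]0,1[$ and a nondecreasing unbounded function $\omega\ge1$.*

*(1) For every $\beta$ in $]1,2[$, there exist a lacunary family and an estimator $T$, which does not depend on $u$, with the following properties. For every $u$, $G(t)\le\omega(t)\,t^{-(2-\beta)}$ for all large $t$, and $T$ achieves the rate $x^{1/\beta}$.*

*(2) There exist a lacunary family and an estimator $T$, which does not depend on $u$, such that, for every $u$, $\mathbb E(\log\xi)$ is infinite and $T$ achieves the rate $\omega(x)\sqrt x$.*

By part (1), the hypothesis of theorem 3 cannot be relaxed by any factor increasing to infinity. By theorem 2, the factor $\omega$ cannot be removed from part (2).

Finally, we return to Bayesian procedures. For positive nonincreasing weights $(w(y))_{y\ge1}$, let $\mu_z$ denote the probability distribution such that $\mu_z(y)$ is proportional to $w(y)\mathbb P(W_y=z)$. For binary $p$, the weights $w(y)=4^{-y}\binom{2y}y$ give Piau's limit posterior, and the weights $w(y)=1$ give his hitting time distribution. When $p$ is known, both choices reach the optimal rates on average over the initial population.

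**Proposition 1 (Rates of posterior distributions).** *Assume that $p$ admits a nondecreasing rate $r$ such that $r(2x)=O(r(x))$. Let $\widetilde X$ be drawn from $\mu_{X_1}$ and let $w_N=w(1)+\cdots+w(N)$. Then*
$$\lim_{a\to\infty}\limsup_{N\to\infty}\frac1{w_N}\sum_{x=1}^Nw(x)\,\mathbb P_x\big(|\widetilde X-x|>a\,r(N)\big)=0.$$

Sections 3 and 4 contain the proofs of theorems 2 and 3. Section 5 deals with lacunary families and proves theorems 4 and 1. Section 6 contains the proof of proposition 1.

## 3. The square root scale

### 3.1. Preliminaries

By the Markov property, the distribution of an estimator $T$ conditionally on $X_1=z$ does not depend on $X_0$. Let $T(z)$ have this distribution, with $T(z)=0$ if the integer $z$ is never a value of $X_1$. We take the family $(T(z))_z$ independent of everything else. Then $T$ is distributed under $\mathbb P_x$ as $T(W_x)$.

Dividing $\xi$ by the greatest common divisor of its values does not affect theorems 2 and 3. In sections 3 and 4, we assume that this divisor is $1$.

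Let $\Pi$ be an independent Poisson process of rate $1$ and let $Z_t=W_{\Pi_t}$. The jumps of $Z$ of sizes $j\ge1$ form independent Poisson processes of rates $p_j$. The variables $(\Pi_t-t)/\sqrt t$ are tight. Hence, if $T$ achieves the rate $x^{1/\beta}$ with $1<\beta\le2$, then
$$\lim_{a\to\infty}\limsup_{t\to\infty}\mathbb P\big(|T(Z_t)-t|>a\,t^{1/\beta}\big)=0.\tag{2}$$

We write $\operatorname{tv}(Y,Y')$ for the total variation distance between the distributions of $Y$ and $Y'$. Applying $T$ to both variables does not increase it.

**Lemma 1.** *(1) Consider two sequences of independent Poisson random variables, with means $\lambda_j>0$ and $\lambda_j+\delta_j$ respectively, where $\delta_j\ge0$. Their total variation distance is at most $(\sum_j\delta_j^2/\lambda_j)^{1/2}$.*

*(2) Let $B$ be a set of positive integers such that $p(B)>0$, and let $J$ be independent of $Z$ with distribution $p(\cdot\,|\,B)$. Then $\operatorname{tv}(J+Z_t,Z_t)\le(t\,p(B))^{-1/2}$.*

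*(3) For every integer $i$, $\operatorname{tv}(i+Z_t,Z_t)\to0$ when $t\to\infty$.*

*Proof of lemma 1.* In part (1), the Hellinger affinity is
$$H=\exp\Big(-\tfrac12\sum_j\big(\sqrt{\lambda_j+\delta_j}-\sqrt{\lambda_j}\big)^2\Big).$$
The distance is at most $\sqrt{1-H^2}\le\sqrt{-2\log H}$, which gives the bound.

In part (2), the number $R$ of jumps of $Z$ with size in $B$ up to time $t$ is Poisson with mean $\lambda=t\,p(B)$. Adding $J$ amounts to replacing $R$ by $R+1$, and
$$\operatorname{tv}(R+1,R)=\tfrac12\mathbb E|R/\lambda-1|\le\lambda^{-1/2}.$$

When $i$ is a positive atom of $p$, part (3) follows from part (2) with $B=\{i\}$. Every integer is an integer linear combination of atoms, so the triangle inequality gives the general case. ∎

We use Gnedenko's local limit theorem in the following form, see §49 in Gnedenko and Kolmogorov (1954). Let $W$ be a random walk with integer steps of mean $\bar m>0$, finite variance $\sigma^2>0$ and maximal span $d$. Let $\varphi$ be the density of $\mathcal N$. When $x\to\infty$ along the multiples of $d$,
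$$\sup_{z\in d\mathbb Z}\left|\frac{\sigma\sqrt x}d\,\mathbb P(W_x=z)-\varphi\Big(\frac{z-\bar mx}{\sigma\sqrt x}\Big)\right|\to0.$$
Let $V$ be independent of $W$ and uniform on $[0,d[$. If $x_n$ is a multiple of $d$ and $(x_n-n)/\sqrt n\to\theta$, then Scheffé's lemma yields
$$\operatorname{tv}\Big(\frac{W_{x_n}+V-\bar mn}{\bar m\sqrt n},\ \theta+\frac\sigma{\bar m}\mathcal N\Big)\to0.\tag{3}$$

### 3.2. Proof of theorem 2

Call $\lambda$ the lower limit in the statement.

Assume first that the variance is finite. The first random variable in (3) determines $W_{x_n}$. Hence $(T(W_{x_n})-n)/\sqrt n$ is a randomized function $f_n$ of this variable, and $f_n$ does not depend on $\theta$. By (3), for every real $\theta$ and every $a'>a$,
$$\lambda\le\liminf_{n\to\infty}\mathbb P\big(|f_n(\theta+\kappa\mathcal N)-\theta|\le a'\big).$$
We integrate this with respect to a centered Gaussian prior on $\theta$ with variance $v$. The posterior distribution of $\theta$ is Gaussian with variance $\kappa_v^2=\kappa^2v/(\kappa^2+v)$. It gives mass at most $\mathbb P(\kappa_v|\mathcal N|\le a')$ to any interval of length $2a'$. By Fatou's lemma, $\lambda\le\mathbb P(\kappa_v|\mathcal N|\le a')$. Letting $v\to\infty$ and $a'\to a$ proves the inequality. The case of equality is the central limit theorem.

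Assume now that $\mathbb E(\xi^2)$ is infinite. We claim that, for integers $n'\ge n$ such that $(n'-n)/\sqrt n\to\theta$,
$$\operatorname{tv}(Z_{n'},Z_n)\to0.\tag{4}$$
Choose $K$ so large that the atoms of $p$ in $[1,K]$ have greatest common divisor $1$. Split $Z$ into two independent processes, made of the jumps at most $K$ and of the jumps larger than $K$. At integer times, the first one is a random walk of span $1$, whose steps have mean $\mathbb E(\xi;\xi\le K)$ and variance $v(K)=\mathbb E(\xi^2;\xi\le K)$. We apply (3) to the first process and lemma 1(1) to the second. This gives
$$\limsup_{n\to\infty}\operatorname{tv}(Z_{n'},Z_n)\le\theta\,\frac{\mathbb E(\xi;\xi\le K)}{\sqrt{v(K)}}+\theta\sqrt{G(K)}.$$
For every $K_0$, the Cauchy-Schwarz inequality yields $\mathbb E(\xi;\xi\le K)\le K_0+\sqrt{v(K)G(K_0)}$. Since $v(K)\to\infty$, letting $K\to\infty$ and then $K_0\to\infty$ proves (4).

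Suppose that $\lambda>0$. By the tightness of $(\Pi_n-n)/\sqrt n$, there exists $c$ such that, for every large $n$,
$$\mathbb P(|T(Z_n)-n|\le c\sqrt n)\ge\lambda/2.$$
Fix an integer $R>2/\lambda$ and let $n_i=n+i\lceil3c\sqrt n\rceil$ for $1\le i\le R$. For large $n$, the $R$ intervals with centers $n_i$ and radii $c\sqrt{n_i}$ are disjoint. By (4), each of them contains $T(Z_n)$ with probability at least $\lambda/2-o(1)$. This is impossible, hence $\lambda=0$. ∎

## 4. Lower bounds through hitting times

The idea is to explain a surplus of $J$ individuals in generation $1$ in two ways. The surplus may come from one additional family of size $J$, which goes unnoticed when many families of comparable size are expected. It may also come from many additional ancestors with smaller families. To make their total hit $J$, up to a bounded error, we discard the families which are too large for the remaining gap. We then show that this selection goes unnoticed as well. An estimator cannot agree with both explanations.

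Let $\ell$ be the smallest positive atom of $p$, and introduce
$$m(s)=\mathbb E(\xi;\xi\le s\vee\ell),\qquad\Psi(s)=\int_0^s\frac{\mathrm dv}{m(v)}.$$
The function $m$ is nondecreasing and $0<m(\ell)\le m(s)\le s\vee\ell$. Hence $\Psi$ increases to infinity and
$$s/m(s)\le\Psi(s)\le s/m(\ell).\tag{5}$$
Finally, let
$$b(K)=\mathbb P(K<\xi\le2K),\qquad Q(K)=\mathbb E\big(\Psi(\xi\wedge K)^2\big).$$
The following necessary condition involves no assumption on the tail.

**Proposition 2.** *If $p$ admits the rate $x^{1/\beta}$ with $1<\beta\le2$, there exists a finite $A$ such that, for every large $K$,*
$$\Psi(K)^\beta\le A\Big(\frac1{b(K)}+Q(K)\Big),$$
*where $1/0=+\infty$.*

### 4.1. A descending chain

For a nonnegative integer $z$, define a process $D$, driven by $Z$, as follows. It starts from $D_0=z$. When $D$ is at $y$ and $Z$ makes a jump of size $j$, the jump is *accepted* if $j\le y/2$, and then $D$ moves to $y-j$. Otherwise the jump is *rejected* and $D$ stays at $y$. Thus $D$ is a finite Markov chain, absorbed at the hitting time
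$$\tau=\inf\{s\ge0\,;\,D_s<2\ell\}.$$

With the rule $j\le y$, this is the random walk with a barrier of Iksanov and Möhle (2008), and the blind search of Dietzfelbinger, Rowe, Wegener and Woelfel (2008). Bounding absorption times by the integral of the inverse drift goes back to Karp, Upfal and Wigderson (1988). The rule $j\le y/2$ makes this bound sharp up to a constant factor.

**Lemma 2.** *Starting from $z$,*
$$\Psi(z)-\Psi(2\ell)\le\mathbb E(\tau)\le2\Psi(z/2),\qquad\mathbb E(\tau^2)\le4\Psi(z/2)\,\mathbb E(\tau).$$
*If $K<z\le2K$ and $\Psi(K)\ge2\Psi(2\ell)$, then $\mathbb P(\tau>\Psi(K)/4)\ge1/32$.*

*Proof of lemma 2.* Let $\Phi(y)=2\Psi(y/2)=\int_0^y\mathrm dv/m(v/2)$. For $y\ge2\ell$ and $j\le y/2$, the monotonicity of $m$ gives
$$\Psi(y)-\Psi(y-j)\le\frac j{m(y/2)}\le\Phi(y)-\Phi(y-j).$$
Since $\sum_{j\le y/2}jp_j=m(y/2)$, the generator $\mathcal L$ of $D$ satisfies $\mathcal L\Phi(y)\le-1\le\mathcal L\Psi(y)$ for $y\ge2\ell$. Dynkin's formula at time $\tau$ yields both bounds on $\mathbb E(\tau)$.

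Next, $\tau^2=2\int_0^\tau(\tau-s)\,\mathrm ds$. The chain is nonincreasing, so the conditional expectation of the remaining time is always at most $2\Psi(z/2)$. This proves the bound on $\mathbb E(\tau^2)$.

Under the last hypotheses, $\mathbb E(\tau)\ge\Psi(K)/2$ and $\mathbb E(\tau^2)\le4\Psi(K)\mathbb E(\tau)$. By the Paley-Zygmund inequality,
$$\mathbb P(\tau>\Psi(K)/4)\ge\mathbb P(\tau>\mathbb E(\tau)/2)\ge\frac{\mathbb E(\tau)^2}{4\mathbb E(\tau^2)}\ge\frac1{32}.\qquad∎$$

**Lemma 3.** *Let $Z'$ be an independent copy of $Z$. For every starting point $z\le2K$ and every $t>0$,*
$$\operatorname{tv}\big((\tau,Z_{\tau+t}),(\tau,z+Z'_t)\big)\le\sqrt{8Q(K)/t}+\max_{0\le i<2\ell}\operatorname{tv}(Z_t-i,Z_t).$$

*Proof of lemma 3.* While $D$ stays at $y$, its holding time and its next position are determined by the jumps of size at most $y/2$. The larger jumps are independent of these. We apply the strong Markov property at the finitely many jump times of $D$. This shows that, conditionally on the path $D$, the rejected jumps of size $j$ form a Poisson process of rate $p_j$ on the time set $\{s\,;\,D_s<2j\}$, independently for different sizes $j$.

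For every positive atom $j$, this time set contains $[\tau,+\infty[$. Let $g_j$ be the length of its intersection with $[0,\tau]$. The accepted jumps add up to $z-D_\tau$, hence
$$Z_{\tau+t}=z-D_\tau+\sum_{j\ge1}jR_j,$$
where, conditionally on $D$, the $R_j$ are independent and Poisson with means $p_j(t+g_j)$. By lemma 1(1), the conditional distributions of $Z_{\tau+t}$ and of $z-D_\tau+Z'_t$ are at distance at most
$$\Big(\frac1t\sum_{j\ge1}p_jg_j^2\Big)^{1/2}.$$

The variable $g_j$ is the time from the first visit of $D$ to $[0,2j[$ until absorption. The first state $y$ visited in this set satisfies $y/2\le j\wedge K$. By lemma 2 and the strong Markov property, $\mathbb E(g_j^2)\le8\Psi(j\wedge K)^2$. By Jensen's inequality, the expectation of the distance above is at most $\sqrt{8Q(K)/t}$.

It remains to remove the shift $D_\tau$, which is a function of $D$ with values in $[0,2\ell[$. This accounts for the last term. ∎

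### 4.2. Proof of proposition 2

Write $h=\Psi(K)$ and $C=1/b(K)+Q(K)$. If the conclusion fails, there is a sequence $K\to\infty$ along which $b(K)>0$ and $h^\beta/C\to\infty$. All the limits below are taken along this sequence.

Let $N=\sqrt{Ch^\beta}$, so that $N/C\to\infty$ and $h^\beta/N\to\infty$. Since $Q(K)\ge h^2b(K)$, one has $h\le\sqrt{Q(K)/b(K)}\le C$. Therefore
$$Nb(K)\to\infty,\qquad Q(K)/N\to0,\qquad h/N\to0.\tag{6}$$
Let $T$ achieve the rate $x^{1/\beta}$. Since $h/N^{1/\beta}\to\infty$, (2) shows that
$$e:=\sup_{N\le t\le3N}\mathbb P(|T(Z_t)-t|>h/8)\to0.$$

Let $J$ be distributed as $\xi$ conditionally on $K<\xi\le2K$, and let $\Theta$ be uniform on $[N,2N]$. We take $J$, $\Theta$, $Z$ and $Z'$ independent. We run the chain $D$ from $J$, driven by $Z$.

First, by lemma 1(2) and (6),
$$\mathbb P\big(|T(J+Z'_\Theta)-\Theta|>h/8\big)\le e+(Nb(K))^{-1/2}\to0.\tag{7}$$

Second, condition on $J$ and $Z$. On the event $\tau\le N$, the time $\tau+\Theta$ is uniform on a subinterval of $[N,3N]$ of length $N$. Hence
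$$\mathbb P\big(|T(Z_{\tau+\Theta})-\tau-\Theta|>h/8\big)\le\mathbb P(\tau>N)+\frac1N\int_N^{3N}\mathbb P(|T(Z_t)-t|>h/8)\,\mathrm dt.$$
By lemma 2 and Markov's inequality, the right hand side is at most $2h/N+2e$, which tends to $0$.

We apply lemma 3 conditionally on $(J,\Theta)$. By (6) and lemma 1(3), the distance between the triples $(\Theta,\tau,Z_{\tau+\Theta})$ and $(\Theta,\tau,J+Z'_\Theta)$ tends to $0$. Consequently,
$$\mathbb P\big(|T(J+Z'_\Theta)-\tau-\Theta|>h/8\big)\to0.\tag{8}$$

Outside the events in (7) and (8), the triangle inequality gives $\tau\le h/4$. Thus $\mathbb P(\tau>h/4)\to0$, which contradicts lemma 2. ∎

### 4.3. Proof of theorem 3

Assume that $G(t)=O(t^{-(2-\beta)})$ and that $p$ admits the rate $x^{1/\beta}$. We first check that
$$\mathbb P(\Psi(\xi)>s)=o(s^{-(2-\beta)}).\tag{9}$$
If $\mathbb E(\xi)$ is finite, then $\Psi(\xi)$ is integrable by (5), and (9) holds because $2-\beta<1$. If $\mathbb E(\xi)$ is infinite, then $m(t)\to\infty$. Hence $\Psi(t)=o(t)$ and $\Psi^{-1}(s)/s\to\infty$, and (9) follows from the hypothesis on $G$.

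By (9),
$$Q(K)=\int_0^{\Psi(K)}2s\,\mathbb P(\Psi(\xi)>s)\,\mathrm ds=o(\Psi(K)^\beta).$$
Proposition 2 and (5) then imply that, for every large $K$,
$$b(K)\le2A\,\Psi(K)^{-\beta}\le2A\,(m(K)/K)^\beta.\tag{10}$$
It follows that
$$m(2K)\le m(K)+2Kb(K)\le m(K)\Big(1+4A\,(m(K)/K)^{\beta-1}\Big).$$
Now $m(K)\le\int_0^KG(t)\,\mathrm dt$ for $K\ge\ell$, hence $m(K)/K=O(K^{-(2-\beta)})$. The product of the last factors over $K=2^k$ therefore converges, and $m$ is bounded. Going back to (10), one gets $b(K)=O(K^{-\beta})$. Summing over dyadic blocks gives $G(t)=O(t^{-\beta})$.

The converse is classical. Assume that $G(t)=O(t^{-\beta})$ and let $s=ax^{1/\beta}$. For some constant $c$, independent of $a$ and $x$,
$$xG(s)\le ca^{-\beta},\qquad x\,\mathbb E(\xi;\xi>s)\le ca^{-\beta}s,\qquad x\,\mathbb E(\xi^2;\xi\le s)\le ca^{-\beta}s^2.$$
When $ca^{-\beta}\le1$, truncation at $s$ and Chebyshev's inequality give $\mathbb P(|W_x-x\mathbb E(\xi)|>2s)\le2ca^{-\beta}$. Hence $X_1/\mathbb E(\xi)$ achieves the rate $x^{1/\beta}$. ∎

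## 5. Lacunary offspring distributions

### 5.1. The estimator

Fix a lacunary family. Condition (1) implies that, for every $k\ge1$,
$$M_{k+1}\ge M_k^5,\qquad q_{k+1}\le q_k/2,\qquad G(M_{k-1})\le2q_k,\qquad G(M_k)\le2^{-k}M_k^{-4}.\tag{11}$$
For $k\ge0$, let
$$m_k=\mathbb E(\xi;\xi\le M_k)=(1-q)(1+u)+\sum_{i=1}^kq_iM_i.$$

As in the binary model, the path reveals $u$. We use the ratio estimator of Harris (1948) along a sparse sequence of generations.

**Lemma 4.** *There is a function of $X_{1:\infty}$ which, for every $u$ and every $x\ge1$, equals $u$ almost surely.*

*Proof of lemma 4.* List the individuals of generations $1,2,\ldots$ in this order, and call $\xi'_1,\xi'_2,\ldots$ their numbers of children. With $S_n=X_1+\cdots+X_n$,
$$S_{n+1}-X_1=\xi'_1+\cdots+\xi'_{S_n}.$$
Let $n_k$ be the first $n$ such that $S_n\ge M_k^3$.

By (11) and the Borel-Cantelli lemma, almost surely, for every large $k$, one has $\xi'_i\le M_k$ for every $i\le2M_k^4$. For every large $k$, one then has $S_{n_k}\le X_1+M_k^4\le2M_k^4$. Thus
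$$H_k=(S_{n_k+1}-X_1)/S_{n_k}$$
is the average of the first $S_{n_k}\ge M_k^3$ truncated variables $\xi'_i\mathbf 1\{\xi'_i\le M_k\}$.

The successive averages of these variables form a reversed martingale. By Doob's inequality, the probability that one of the averages of length at least $M_k^3$ differs from $m_k$ by more than $\delta$ is at most $M_k^2/(\delta^2M_k^3)$. This is summable for every $\delta>0$, so $H_k-m_k\to0$ almost surely. Hence $H_k-\sum_{i\le k}q_iM_i$ converges to $(1-q)(1+u)$, which determines $u$. ∎

An estimator may therefore use the numbers $m_k$ without depending on $u$.

**Definition 4 (Two-scale estimator).** If $X_1<M_1$, let $T=X_1$. If $M_k\le X_1<M_{k+1}$ with $k\ge1$, let $T$ be a point of the grid $(X_1+M_k\mathbb Z)/m_{k-1}$ closest to $X_1/m_k$.

This is the familiar principle of phase unwrapping. The residue of $X_1$ modulo $M_k$ gives an accurate but periodic reading of $X_0$, and the size of $X_1$ selects the period.

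**Lemma 5.** *For every $j\ge3$, every $x$ such that $M_{j-1}^2\le x<M_j^2$ and every $s>0$,*
$$\mathbb P_x(|T-x|>3s)\le\frac1{M_j^2}+\sum_{k=j-1}^j\left(\frac x{q_{k-1}s^2}+\frac{4x}{q_k\max(s,L_k/2)^2}\right).$$

*Proof of lemma 5.* Write $X_1=\xi_1+\cdots+\xi_x$. Always $X_1\ge x\ge M_{j-1}$. Outside an event of probability at most $xG(M_j)\le M_j^{-2}$, one also has $X_1\le xM_j<M_{j+1}$. It suffices to study the events $E_k=\{M_k\le X_1<M_{k+1}\}$ for $k=j-1$ and $k=j$.

For $k\ge1$, let
$$Y_k=\frac1{m_k}\sum_{i=1}^x\xi_i\mathbf 1\{\xi_i\le M_k\}.$$
Then $\mathbb E(Y_k)=x$ and $\operatorname{Var}(Y_k)\le xM_k/m_k\le x/q_k$. For $k\ge2$, the difference $\Delta_k=Y_k-Y_{k-1}$ therefore satisfies $\mathbb E(\Delta_k^2)\le4x/q_k$.

On $E_k$, no $\xi_i$ exceeds $M_k$. Hence $X_1/m_k=Y_k$, and $X_1-m_{k-1}Y_{k-1}$ is a multiple of $M_k$. In particular $Y_{k-1}$ belongs to the grid of definition 4. By the choice of $T$, one has $|T-Y_k|\le|\Delta_k|$, hence $|T-Y_{k-1}|\le2|\Delta_k|$. The mesh of the grid is $M_k/m_{k-1}\ge L_k$, so $T=Y_{k-1}$ unless $|\Delta_k|\ge L_k/2$.

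Consequently, on $E_k$, the inequality $|T-x|>3s$ implies that
$$|Y_{k-1}-x|>s\qquad\text{or}\qquad|\Delta_k|\ge\max(s,L_k/2).$$
Chebyshev's inequality completes the proof. ∎

**Lemma 6.** *Let $1<\beta<2$. If $q_k\ge L_k^{-(2-\beta)}$ for every large $k$, then $T$ achieves the rate $x^{1/\beta}$.*

*Proof of lemma 6.* Apply lemma 5 with $s=ax^{1/\beta}$ and $x$ large. For both values of $k$, one has $L_{k-1}\le\sqrt x$. Hence
$$1/q_{k-1}\le x^{(2-\beta)/2}\le x^{2/\beta-1},$$
and the first term in the sum is at most $a^{-2}$. Since $\max(s,L_k/2)^2\ge s^\beta(L_k/2)^{2-\beta}$, the second term is at most $8x/s^\beta=8a^{-\beta}$. ∎

### 5.2. Proof of theorem 4

For part (1), let $q_k=L_k^{-(2-\beta)}$. Choose $L_k$ recursively, so large that (1) holds and that $\omega(L_k)\ge2M_{k-1}$. Lemma 6 gives the rate. For $M_{k-1}\le t<M_k$, (11) yields
$$t^{2-\beta}G(t)\le2(t/L_k)^{2-\beta}.$$
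This is at most $2$ if $t\le L_k$, and at most $2M_{k-1}\le\omega(t)$ if $t>L_k$. The bound on $G$ follows.

For part (2), let $q_k=\varepsilon2^{-k}M_{k-1}^{-4}$. Then choose $L_k$ so large that $\log L_k\ge1/q_k$ and $\omega(L_k)^2\ge1/q_k$. Condition (1) holds, $q_kL_k\to\infty$, and $\mathbb E(\log\xi)\ge\sum_kq_k\log L_k$ is infinite.

Apply lemma 5 with $s=a\,\omega(x)\sqrt x$. Since $x\ge L_{k-1}$, the first term in the sum is at most $a^{-2}$. The second term is at most $4a^{-2}$ if $x\ge L_k$. If $x<L_k$, it is at most $16/(q_kL_k)$, which tends to $0$. Hence $T$ achieves the rate $\omega(x)\sqrt x$. ∎

### 5.3. Proof of theorem 1

The estimator $T=0$ shows that $\gamma(p)\le1$, and theorem 2 shows that $\gamma(p)\ge1/2$. The relation $G(t)=O(t^{-s})$ holds for $s<\alpha(p)$ and fails for $s>\alpha(p)$.

Let $1<\beta<2$. By theorem 3, $p$ admits the rate $x^{1/\beta}$ if $\beta<\alpha(p)$, and does not if $2-\beta<\alpha(p)<\beta$. This proves part (1). It also proves that $\gamma(p)\ge1/(2-\alpha(p))$ when $\alpha(p)<1$.

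It remains to realize every exponent $1/(2-c)$ with $\alpha\le c\le1$, for a given $0\le\alpha<1$. Choose numbers $a_k$ in $]0,1[$ with lower limit $\alpha$ and upper limit $c$. Let $q_k=L_k^{-a_k}$, where $L_k\ge M_{k-1}^k$ is large enough for (1). Let $p$ be any member of this lacunary family.

One has $M_{k-1}=L_k^{o(1)}$, hence $q_kM_k^s=L_k^{s-a_k+o(1)}$. The series of these terms converges for $s<\alpha$ and diverges for $s>\alpha$, so $\alpha(p)=\alpha$. Lemma 6 applies whenever $1<\beta<2-c$. Together with $\gamma(p)\le1$, this gives $\gamma(p)\le1/(2-c)$.

Conversely, assume that $p$ admits the rate $x^{1/\beta}$ with $1<\beta\le2$, and take $K=M_k/2$. Then $m(K)\le M_{k-1}$, so $\Psi(K)=L_k^{1+o(1)}$ by (5). Furthermore,
$$1/b(K)=L_k^{a_k}\le L_k^{2-a_k},\qquad Q(K)\le\Psi(M_{k-1})^2+2q_k\Psi(K)^2=L_k^{2-a_k+o(1)}.$$
Proposition 2 yields $\beta\le2-a_k+o(1)$, hence $\beta\le2-c$. Thus $\gamma(p)=1/(2-c)$. ∎

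### 5.4. Remarks

Some irregularity of the tail is needed in these examples. Assume that $G$ is regularly varying with index $-\alpha$, where $0<\alpha<1$, and let $x\to\infty$ along the multiples of the span. The local limit theorem also holds for lattice distributions attracted to a stable law, see §50 in Gnedenko and Kolmogorov (1954). Hence $W_x+V$ and $W_{2x}+V$, divided by the same norming constant, converge in total variation to two distributions with positive densities on $]0,+\infty[$. No estimator can then satisfy $T/x\to1$ in $\mathbb P_x$ probability.

The examples use the exact value of $X_1$. The lower bounds remain valid when the first generations are hidden or observed with independent noise, but we do not claim that they are sharp in those settings.

## 6. Posterior distributions

*Proof of proposition 1.* Since $p_0<1$, the sum $\sum_y\mathbb P(W_y=z)$ is finite, so $\mu_z$ is well defined for every possible value $z$ of $X_1$. The measure
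$$\nu(x,z,y)=w(x)\,\mathbb P(W_x=z)\,\mu_z(y)$$
is symmetric in $x$ and $y$. Let $T$ achieve the rate $r$. Since $T$ is finite,
$$\delta(a)=\sup_{x\ge1}\mathbb P_x(|T-x|>a\,r(x))$$
tends to $0$ when $a\to\infty$.

Fix $\eta$ in $]0,1[$, and let $z_N$ be the smallest integer such that $\mathbb P(W_N\le z_N)\ge1-\eta$. The largest atom of a nondegenerate random walk tends to $0$, so $\mathbb P(W_N\le z_N)\le1-\eta/2$ for every large $N$. The steps being nonnegative, it follows that $\mathbb P(W_y\le z_N)\le(1-\eta/2)^i$ whenever $y\ge iN$.

Fix a positive integer $R$. If $x\le N$ and $|y-x|>2a\,r(RN)$, one of three cases occurs:

- $z>z_N$;
- $z\le z_N$ and $y>RN$;
- both $x$ and $y$ are at most $RN$, and one of them is at distance more than $a\,r(RN)$ from $T(z)$.

Any $N$ consecutive weights add up to at most $w_N$. Bounding the three cases in turn and using the symmetry of $\nu$, one gets, for every large $N$,
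$$\frac1{w_N}\,\nu\big(x\le N,\ |y-x|>2a\,r(RN)\big)\le\eta+\sum_{i\ge R}(1-\eta/2)^i+2R\,\delta(a).$$
Choose $R$, then $a$, so that the right hand side is at most $3\eta$. Since $r(RN)=O(r(N))$ for this fixed $R$, the proposition follows. ∎
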